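\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Pois}{\operatorname{Pois}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\bg}{\boldsymbol\gamma}
\newcommand{\bj}{\boldsymbol j}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
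\newcommand{\tPsi}{\widetilde\Psi}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\title{The unperturbed Gibbs measure of random $K$-sat\\
and related diluted models at positive temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We prove that the spin distribution of random $K$-sat converges along the
full sequence of volumes, at every clause density and every positive
temperature, with no perturbation of the Hamiltonian. The limit satisfies
the Ghirlanda--Guerra identities. It is the unique minimizer of the cavity
functional among the weak limits of M\'ezard--Parisi trials that solve the
cavity equations. The same holds for every diluted Ising model with
finitely many clause types and square-integrable disorder that satisfies
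the Franz--Leone convexity condition, has a nontrivial interaction, and
whose finite trees can bias a spin in both directions. If convexity is
dropped and the other assumptions are kept, we show that the
Aizenman--Sims--Starr increments converge whenever the free energy per spin
does. The main step is a tangent inequality for the free energy as a
function of the numbers of sites and clauses.
\end{abstract}

\section{The model and the results}\label{sec:model}

The cavity method of M\'ezard and Parisi \cite{MP} describes a diluted spin
glass by a limiting spin distribution that is unchanged when a site is
added. It computes the free energy as the cost of adding that site. At
general temperatures, the rigorous versions of this description concern a
modified system. Following \cite{Spins,rRSB}, Panchenko \cite{Note} adds
two regularizations to the Hamiltonian and selects their coefficients
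together with a subsequence of volumes. The resulting limit satisfies the
Ghirlanda--Guerra identities and the cavity equations, and it gives a lower
bound on the free energy. This is the starting point of the proof of the
M\'ezard--Parisi formula in \cite{MPformula}; another proof is given in
\cite{OpenAI}. The M\'ezard--Parisi ansatz for the spins \cite{Ansatz} is
also obtained after a small perturbation.

A perturbation that leaves the limiting free energy unchanged may still
change the Gibbs measure. Three questions about the original model
therefore remain. Does its spin distribution converge? Does the limit have
the predicted structure? Does the cost of adding one site converge? For
$K$-sat, the results on these questions that we know of are confined to
replica symmetric regimes, as in \cite{TalKsat,PanKsat}. We answer all three
for a class of models that contains $K$-sat at every density and every
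positive temperature. The general statements are
Theorems~\ref{thm:increments} and~\ref{thm:main}, and the statement for
$K$-sat is Corollary~\ref{cor:ksat}.

Our outline comes from Gaussian models. There the free energy is convex in
each coefficient of the Hamiltonian, and its limit is touched from above by
smooth functions, so the derivatives converge \cite{TalPM,PanDiff}. This
gives the Ghirlanda--Guerra identities and the convergence of the overlaps
for generic mixed $p$-spin models \cite{PanGG,SKbook}. See \cite{AL} for
the overlaps of mixed even $p$-spin models, and \cite{AC} for the
uniqueness of the Parisi minimizer.

In a diluted model the relevant parameters are the numbers of sites and
clauses. They do not enter the Hamiltonian linearly, so convexity is not
available. Proposition~\ref{prop:tangent} takes its place. One can insert a
clause by freezing its spins with a slowly growing field, adding the clause
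once it has become constant, and slowly removing the field. Finite trees
hanging from a site can imitate any field, so each stage of this process
already occurs at a positive density of places in the random graph.
Advancing some copies of every stage by one small step changes the free
energy in the same way as inserting the clauses, and for small steps
Jensen's inequality gives the bound we need.

\paragraph{Use of AI.} This paper was written by Claude, an AI system.

\subsection{Clauses and spin laws}

Let $\cC_d$ be the space of real functions on $\{-1,1\}^d$ with the
supremum norm, so that $\cC_0=\R$. Its elements are the clauses of arity
$d$. We write $\theta\oplus\theta'$ for the sum of two clauses on disjoint
inputs.

Fix a finite set $\cA$ of types. Each $a\in\cA$ comes with an arity
$d_a\ge2$, an intensity $\lambda_a>0$, and a random clause
$\theta_a\in\cC_{d_a}$ whose law does not change when the inputs are
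permuted. Let $h$ be a random external field, possibly zero. We always
assume
\begin{equation}\label{eq:moments}
 \E h^2+\sum_{a\in\cA}\E\|\theta_a\|^2<\infty .
\end{equation}
For $\sigma\in\{-1,1\}^N$ put
\begin{equation}\label{eq:model}
 H_N(\sigma)=\sum_{i=1}^Nh_i\sigma_i+\sum_{a\in\cA}
 \sum_{j=1}^{\pi_a(\lambda_aN)}
 \theta_{a,j}(\sigma_{i_{a,j,1}},\ldots,\sigma_{i_{a,j,d_a}}),
\end{equation}
where $\pi_a(t)\sim\Pois(t)$, the indices are uniform on $\{1,\ldots,N\}$,
and all the random ingredients are independent. The inverse temperature is
included in the clauses and the field. Define
\[
 \Phi_N=\E\log\sum_\sigma e^{H_N(\sigma)},\qquad F_N=\Phi_N/N,\qquad
 D_N=\Phi_N-\Phi_{N-1}.
\]

Sample replicas $\sigma^1,\sigma^2,\ldots$ from the Gibbs measure and
independent uniform sites $I_1,I_2,\ldots$. The \emph{spin law} of the
system is the annealed law of the array $(\sigma^\ell_{I_i})$. These laws
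lie in a compact space. By the Aldous--Hoover theorem (see
\cite{Spins,Note}), each limit is represented by a random probability
measure $G$ on
\[
 \cH=\{m\in L^2([0,1]):|m|\le1\}.
\]
One samples states $m^\ell$ from $G$, uniform site variables $v_i$, and
then independent spins $\sigma_i^\ell$ with means $m^\ell(v_i)$. Brackets
$\la\cdot\ra$ average over the states and the spins, with $G$ and $(v_i)$
fixed. We identify two random measures that give the same spin law. For a
finite set $C$ of replicas, the multioverlap is
$R_C=\int\prod_{\ell\in C}m^\ell(v)\,dv$, and $R_{\ell,\ell'}$ is the
overlap of two distinct replicas.

For $\theta\in\cC_d$ let
\[
 L_G(\theta)=\E\log\la e^{\theta(\sigma_1,\ldots,\sigma_d)}\ra .
\]
This function is $1$-Lipschitz, and $L_G(\theta+c)=L_G(\theta)+c$ for
constants $c$. By Taylor's formula, for $V\in\cC_d$,
\begin{equation}\label{eq:Taylor}
 L_G(\theta+V)\le L_G(\theta)+\E\frac{\la Ve^\theta\ra}{\la e^\theta\ra}
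 +\frac12\|V\|^2 .
\end{equation}
Convergence of spin laws is the same as convergence in distribution of the
random marginals on finitely many sites. Hence $L_G(\theta)$ and the other
expectations below are continuous in the spin law.

\subsection{The identities and the functional}

A cavity field is
\[
 A(\sigma,\varsigma)=h\varsigma+\sum_{a\in\cA}\sum_{j=1}^{\pi_a(\lambda_ad_a)}
 \theta_{a,j}(\sigma_{a,j,1},\ldots,\sigma_{a,j,d_a-1},\varsigma),
\]
where every incoming spin sits at a fresh site. We call
$\theta_\star=\log\sum_{\varsigma=\pm1}e^{A(\cdot,\varsigma)}$ a
\emph{star}; it is a random clause of random arity. Below, $f$ is any
function of the first $n$ replicas at finitely many sites. Let
$f^\varsigma$ be $f$ with $\sigma_i^\ell$ replaced by $\varsigma_i^\ell$
for $i\le s$. The cavity equations \cite{Spins,Note} state that, for all
$n,s\ge1$ and independent cavity fields $A_1,\ldots,A_s$,
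\begin{equation}\label{eq:SC}
 \E\la f\ra=\E\frac{\bigl\la\sum_{\varsigma\in\{-1,1\}^{s\times n}}f^\varsigma
 \exp\sum_{\ell\le n}\sum_{i\le s}A_i(\sigma^\ell,\varsigma_i^\ell)\bigr\ra}
 {\bigl\la\prod_{i\le s}\sum_{\varsigma=\pm1}e^{A_i(\sigma,\varsigma)}\bigr\ra^n}.
\end{equation}
Let $B$ be the direct sum, over $a\in\cA$, of $\Pois(\lambda_a(d_a-1))$
independent copies of $\theta_a$. The cavity functional of Aizenman, Sims
and Starr \cite{ASS} is
\begin{equation}\label{eq:P}
 \cP(G)=\E L_G(\theta_\star)-\E L_G(B).
\end{equation}

The spin Ghirlanda--Guerra identities \cite{GG} require that, for $n\ge2$
and bounded Borel $\psi$,
\begin{equation}\label{eq:GG}
 n\,\E\la f\psi(R_{1,n+1})\ra=\E\la f\ra\,\E\la\psi(R_{1,2})\ra
 +\sum_{\ell=2}^n\E\la f\psi(R_{1,\ell})\ra .
\end{equation}
The Franz--De Sanctis identities \cite{FdS,Ansatz} require that, for
$n\ge1$ and clauses $\theta,\varphi\in\cC_d$ acting on the same $d$ sites,
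none of which is used by $f$,
\begin{equation}\label{eq:FdS}
 \E\frac{\la f\varphi(\sigma^1)\prod_{\ell\le n}e^{\theta(\sigma^\ell)}\ra}
 {\la e^\theta\ra^n}
 =\E\la f\ra\,\E\frac{\la\varphi e^\theta\ra}{\la e^\theta\ra}.
\end{equation}
They imply \eqref{eq:GG}. To see this, take $e^\theta=1+t\sigma_1\cdots\sigma_d$
and $\varphi=\sigma_1\cdots\sigma_de^{-\theta}$, and differentiate at $t=0$
\cite[Lemma 2.1]{Ansatz}.

In a \emph{M\'ezard--Parisi trial}, the states are the leaves $\alpha$ of a
Ruelle probability cascade of finite depth, sampled with the cascade
weights. The magnetization of site $i$ in state $\alpha$ is a fixed
measurable function of uniform variables attached to the vertices on the
path from the root to $\alpha$. These variables are independent over
vertices and sites, and independent of the weights. Let $\cM$ be the weak
closure of the spin laws of such trials. We use the following theorem of
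Panchenko \cite[Theorem 1.1]{Ansatz}:
\begin{equation}\label{eq:ansatz}
 G\in\cM\quad\text{if and only if}\quad G\text{ satisfies \eqref{eq:FdS}}.
\end{equation}

\subsection{Two conditions and the main theorems}

By a \emph{tree} we mean a finite connected acyclic factor graph with the
following data. Each clause has a type $a$ and a table of values in the
support of $\Law(\theta_a)$. Some sites are \emph{terminals}; a terminal may
belong to several clauses. The other sites are \emph{internal} and carry
fields in the support of $\Law(h)$. If $T$ has $d$ terminals, the logarithm
of its Boltzmann weight summed over the internal spins is a clause
$\theta_T\in\cC_d$. Let $\cS$ be the closure, in each arity, of the set of
clauses $\theta_T+c$ with $c\in\R$. Almost surely, $\theta_a$ and
$\theta_\star$ belong to $\cS$.

\begin{itemize}
\item[(T)] For some $a$, the support of $\Law(\theta_a)$ contains a clause
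that is not a sum of one-spin functions. There are trees $T_+$ and $T_-$
with one terminal such that $\theta_{T_+}(1)>\theta_{T_+}(-1)$ and
$\theta_{T_-}(1)<\theta_{T_-}(-1)$.
\item[(C)] For every $a$ one can write $e^{\theta_a}=e^{c_a}(1-\psi_a)$,
with a random constant $c_a$, where $\|\psi_a\|<1$ and
$\E|\log(1-\|\psi_a\|)|<\infty$. For every $n\ge1$, the function
\[
 Q_{a,n}(\mu)=\E\int\prod_{\ell\le n}\psi_a(x_1^\ell,\ldots,x_{d_a}^\ell)
 \,d\mu(x_1)\cdots d\mu(x_{d_a})
\]
is convex on the probability measures on $\{-1,1\}^n$.
\end{itemize}
Condition (C) is the convexity behind the interpolation bounds of
\cite{FL,PT}. The first theorem does not use it.

\begin{theorem}[Cavity equations and cavity increments]\label{thm:increments}
Assume \eqref{eq:moments}.
\begin{enumerate}
\item[(i)] Every subsequential spin limit $G$ of $H_N$ satisfies
\eqref{eq:SC}, and $D_N\to\cP(G)$ along the same subsequence.
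\item[(ii)] If \textup{(T)} holds and $F_N$ has a limit $F_\infty$, then
$D_N\to F_\infty$. Thus $\cP(G)=F_\infty$ for every such $G$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Convergence and structure of the Gibbs measure]\label{thm:main}
Assume \eqref{eq:moments}, \textup{(T)} and \textup{(C)}. Then the spin laws
of $H_N$ converge, as $N\to\infty$, to a law $G$ with the following
properties.
\begin{enumerate}
\item[(i)] $G$ belongs to $\cM$ and satisfies \eqref{eq:SC}, \eqref{eq:GG}
and \eqref{eq:FdS}.
\item[(ii)] Both $F_N$ and $D_N$ converge to $\cP(G)$. Among the laws in
$\cM$ that satisfy \eqref{eq:SC}, $G$ is the unique minimizer of $\cP$.
\item[(iii)] The spin laws of every small perturbation of $H_N$, as defined
in \eqref{eq:perturbation}, also converge to $G$.
\end{enumerate}
\end{theorem}

Condition (T) excludes models that are invariant under a global spin flip.
In such a model the overlap has a symmetric law, while \eqref{eq:GG} forces
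it to be nonnegative \cite[Chapter 2]{SKbook}, so the identities hold only
when the overlap vanishes. Unlike \cite{Note}, we allow only finitely many
clause types. We obtain no rate of convergence, and we do not claim that
the multioverlaps of $G$ are functions of its pair overlaps.

Sections~\ref{sec:planting}--\ref{sec:increments} prove
Theorem~\ref{thm:increments}, and
Sections~\ref{sec:interpolation}--\ref{sec:limit} prove
Theorem~\ref{thm:main}. Section~\ref{sec:examples} checks (T) and (C) in
examples.

\section{Planted trees and the cavity equations}\label{sec:planting}

We need to treat the original model and its perturbations together. A
\emph{small perturbation} is a sequence
\begin{equation}\label{eq:perturbation}
 H_N^*=\beta_NH_N'+W_N .
\end{equation}
Here $\beta_N\to1$, and $H_N'$ is \eqref{eq:model} with intensities
$\lambda_{a,N}\to\lambda_a$. The term $W_N$ is the sum of an independent
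Poisson process of clauses, each placed at independent uniform sites. Its
intensity is a finite measure $\Xi_N$ on $\bigcup_{d\ge1}\cC_d$ with
\[
 \sum_{d\ge1}d\int_{\cC_d}\|\theta\|\,d\Xi_N(\theta)=o(N).
\]
The choice $H_N^*=H_N$ is allowed. Coupling $H_N'$ and $H_N$ by thinning
gives
\begin{equation}\label{eq:close}
 \E\|H_N^*-H_N\|_\infty=o(N).
\end{equation}
Let $\cG$ be the set of all subsequential spin limits of small
perturbations.

Let $H^*_{N,s}$ be the Hamiltonian on $N-s$ sites that remains when $s$
given sites are erased, together with all terms that involve them. The
erased terms of $W_N$ have expected total norm $o(1)$. A change of norm $D$
in a Hamiltonian moves the Gibbs average of an $n$-replica observable $f$
by at most $2nD\|f\|_\infty$. We may therefore ignore these terms of $W_N$.

\subsection{Invariance of the limits}

The cavity regularization of \cite{Spins,Note} hides an added site among
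many added sites of the same kind. The random graph already contains many
copies of every tree, and they serve the same purpose.

Let $\mathbb G_N$ be the factor graph of $H_N'$, marked by its tables and
fields. Let $T$ be a disjoint union of $k$ trees, and fix an open
neighborhood of each of its tables and fields. Construct $\mathbb G_N^T$
from $\mathbb G_N$ as follows. Place the sites of $T$ at distinct uniform
positions, and erase the fields and clauses at the positions of the
internal sites. Then insert the fields and clauses of $T$, drawing each
from its own law conditioned on the chosen neighborhood.

\begin{lemma}[Planting]\label{lem:planting}
The total variation distance between the laws of $\mathbb G_N^T$ and
$\mathbb G_N$ tends to zero.
\end{lemma}
\begin{proof}
This is the usual size-biasing argument. Let $X$ count the embeddings of
$T$ in $\mathbb G_N$ for which the marks lie in the chosen neighborhoods and
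the internal sites belong to no further clauses. By the Mecke formula, the
law of $\mathbb G_N^T$ has density $X/\E X$ with respect to that of
$\mathbb G_N$. We have $\E X\sim cN^k$ with $c>0$. Pairs of disjoint
embeddings contribute $(1+o(1))(\E X)^2$ to $\E X^2$. The union of two
overlapping embeddings has at most $2k-1$ components, and a fixed connected
factor graph has $O(N)$ copies in expectation. Such pairs therefore
contribute $O(N^{2k-1})$. Hence $X/\E X\to1$ in $L^2$.
\end{proof}

Call a spin law $G$ \emph{stable} if it satisfies \eqref{eq:SC} and
\begin{equation}\label{eq:additive}
 L_G(\theta\oplus\theta')=L_G(\theta)+L_G(\theta')
 \qquad\text{for all $\theta\in\cS$ and all clauses $\theta'$}.
\end{equation}
For a stable law,
\begin{equation}\label{eq:Plinear}
 \cP(G)=\E L_G(\theta_\star)-\sum_a\lambda_a(d_a-1)\E L_G(\theta_a).
\end{equation}
Given a clause $\theta$ and a set $I$ of its inputs, attach an independent
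cavity field to each input in $I$ and sum over these inputs. Call the
resulting random clause $\theta^I$. Equation \eqref{eq:SC} identifies the
laws of two random marginals, so it also applies to $\log\la e^\theta\ra$.
With \eqref{eq:additive}, it gives, for stable $G$,
\begin{equation}\label{eq:attach}
 \E L_G(\theta^I)=L_G(\theta)+|I|\,\E L_G(\theta_\star).
\end{equation}

\begin{proposition}[Stability]\label{prop:stable}
Suppose that the spin laws of $H_N^*$ converge to $G$ along a subsequence.
For each fixed $s$, those of $H_{N,s}^*$ have the same limit, and $G$ is
stable. If $H_N^*=H_N$, then $D_N\to\cP(G)$ along this subsequence.
\end{proposition}
\begin{proof}
Since $W_N$ is independent of the graph, Lemma~\ref{lem:planting} shows that
planting does not change the limit. First plant $s$ isolated internal
sites. They are decoupled from the others, and with probability tending to
one they are not among the observed sites. The remaining system has the law
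of $H_{N,s}^*$. This proves the first assertion.

The terms of $H_N^*$ that involve $s$ given sites are independent of
$H_{N,s}^*$. They converge in law to $s$ independent cavity fields whose
incoming sites are all distinct. Writing the Gibbs measure of $H_N^*$ in
terms of that of $H_{N,s}^*$ and passing to the limit gives \eqref{eq:SC}.

Next plant one tree $T$, and compute $\E\log\la e^{\theta'}\ra$ with
$\theta'$ placed at uniform sites. By Lemma~\ref{lem:planting} the limit is
$L_G(\theta')$. Summing over the internal spins of $T$ shows that the limit
is also $L_G(\theta_T\oplus\theta')-L_G(\theta_T)$, averaged over the marks.
Shrinking the neighborhoods and using continuity gives \eqref{eq:additive}.

Finally, let $H_N^*=H_N$. We obtain $H_N$ from $H_{N,1}^*$ by adding one
site with its field and clauses. We obtain a copy of $H_{N-1}$ from
$H_{N,1}^*$ by adding a Poisson number of clauses of type $a$, with mean
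\[
 \lambda_a(N-1)-\lambda_aN(1-1/N)^{d_a}\longrightarrow\lambda_a(d_a-1).
\]
The two changes in the expected log partition function converge to the two
terms of \eqref{eq:P}.
\end{proof}

This proves Theorem~\ref{thm:increments}(i). By compactness it also shows
that $(D_N)$ is bounded.

\subsection{The clauses produced by trees}

The set $\cS$ is preserved when a terminal of one tree is identified with a
terminal of another, and when a terminal is made internal. Indeed, these
operations preserve trees and act continuously on clauses.

\begin{lemma}\label{lem:fields}
Under \textup{(T)}, the set $\cS$ contains $b\sigma_1$ for every $b\in\R$.
It also contains $J\sigma_1\sigma_2$ for every $J$ in some interval
$(0,J_0)$.
\end{lemma}
\begin{proof}
The set $\mathcal B=\{b:b\sigma_1\in\cS\}$ is a closed additive semigroup
that contains $0$ and numbers of both signs. If $x,y\in\mathcal B$ have
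opposite signs, then $nx+n'y$ can be made arbitrarily small with integers
$n\ge1$ and $n'\ge0$. Thus $-x$ is a limit of elements $(n-1)x+n'y$, and
$\mathcal B$ is a nonzero closed group.

In particular, we can freeze an internal spin at either value by a field
tending to infinity. A clause that is not a sum of one-spin functions has a
nonzero mixed difference in two inputs, for some values of the other
inputs. Freezing the latter gives
$J\sigma_1\sigma_2+b_1\sigma_1+b_2\sigma_2\in\cS$ with $J\ne0$. Make the
second site internal, with a field $h_0\in\supp\Law(h)$ and an additional
field $b\in\mathcal B$. It follows that
\[
 b_1+\operatorname{artanh}\bigl(\tanh J\,\tanh(b+b_2+h_0)\bigr)\in\mathcal B.
\]
This expression is bounded and injective in $b$. Hence $\mathcal B$ has an
accumulation point, and so $\mathcal B=\R$.

We can now add or cancel any one-spin term, so $J\sigma_1\sigma_2\in\cS$.
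Join two such edges at an internal site with total field $b$. The coupling
between the two ends is $\frac14\log(1+\sinh^2(2J)/\cosh^2b)$, which takes
all sufficiently small positive values.
\end{proof}

\section{The tangent inequality}\label{sec:tangent}

Throughout this section we assume (T), and $N$ runs through a subsequence
along which a small perturbation $H_N^*$ has spin limit $G$.

Fix numbers $t_0,t_a\ge0$ and a finite measure $\nu_+$ on $\cS$ with
$\int\|\theta\|\,d\nu_+<\infty$. A \emph{move} is a function $w(\sigma)$
together with a set $S(w)$ of sites on which it depends. Given the factor
graph of $H_N$, let $M$ be the measure on moves with the following three
parts.
\begin{itemize}
\item[(a)] Insertion of a clause. Here
$w=\theta(\sigma_{i_1},\ldots,\sigma_{i_d})$, the clause $\theta$ has
intensity $N\nu_+$, and the indices are independent and uniform.
\item[(b)] Deletion of a clause. For each term of type $a$ in $H_N$, its
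negative has mass $t_a$.
\item[(c)] Deletion of a site. For each $i$, add $\log2$ to the sum of the
terms of $H_N$ that involve $i$. The negative of the result has mass $t_0$.
\end{itemize}
In (a) and (b), $S(w)$ is the set of sites of the clause. In (c) it consists
of $i$ and its neighbors. Let $F_N^\epsilon$ be $1/N$ times the expected log
partition function after a Poisson process of moves with intensity
$\epsilon M$ is added to $H_N$. Put
\[
 \nu=\nu_+-\sum_at_a\lambda_a\Law(\theta_a)-t_0\Law(\theta_\star).
\]

\begin{proposition}[Tangent inequality]\label{prop:tangent}
We have
\begin{equation}\label{eq:tangent}
 \liminf_{\epsilon\downarrow0}\,\liminf_N\frac{F_N^\epsilon-F_N}{\epsilon}
 \ge\int L_G\,d\nu .
\end{equation}
\end{proposition}

The right side is the effect of a single move, whereas the left side
involves order $\epsilon N$ moves.

We begin with a truncation. Discard the moves for which the inserted
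clause, or the star of the deleted site, has arity larger than $d_0$, where
$d_0\ge\max_ad_a$. Restrict $\nu$ accordingly. The expected total norm of
the discarded moves is at most $\epsilon N$ times a quantity that vanishes
as $d_0\to\infty$, uniformly in $N$. It therefore suffices to treat a fixed
$d_0$, and then $|S(w)|\le d_0+1$. Below, the constants in $O(\cdot)$ do not
depend on $N$ or $\epsilon$, and $o(1)$ refers to $N\to\infty$ at fixed
$\epsilon$.

\subsection{Confining the moves to a sparse set}

Choose $\kappa\in(0,1)$ with $\kappa\sum_a\lambda_ad_a(d_a-1)<1$. Let $Y$
contain each site with probability $\kappa$, independently of everything
else. Put $\xi(w)=\kappa^{-|S(w)|}\one\{S(w)\subseteq Y\}$, so that $\xi(w)$
has mean one.

\begin{lemma}\label{lem:confine}
Replacing the intensity $\epsilon M$ by $\epsilon\xi M$ changes
$F_N^\epsilon$ by $O(\epsilon^2)$.
\end{lemma}
\begin{proof}
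Use the intensity $\epsilon(1-t+t\xi)M$ for $t\in[0,1]$, and write
$\la\cdot\ra_t$ for the Gibbs average. The derivative of the free energy in
$t$ is
\[
 \frac\epsilon N\,\E\int(\xi(w)-1)\log\la e^w\ra_t\,M(dw).
\]
For a given $w$, omit from the Hamiltonian all moves $w'$ such that $S(w')$
meets $S(w)$. Given the graph, the remaining Hamiltonian is independent of
$Y\cap S(w)$, so the integrand now has mean zero. The omission changes the
logarithm by at most $2\|w\|$, and only if such a move is present. Since
$\xi$ is bounded, the absolute value of the derivative is at most
\[
 \frac{C\epsilon^2}N\,\E\iint\|w\|\,
 \one\{S(w)\cap S(w')\ne\emptyset\}\,M(dw)M(dw').
\]
The moves that use a site $i$ have total mass at most $C(1+\deg i)$. The
degrees have bounded moments of all orders, and the marks are integrable
and independent given the graph. The last display is thus $O(\epsilon^2)$.
\end{proof}

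\subsection{Summing over the sparse set}

Join two sites of $Y$ when they belong to a common clause of $H_N$. To each
connected component attach its fields and all clauses that meet it. The
inputs of these clauses that lie outside $Y$ are the \emph{legs} of the
component. We regard them as distinct terminals, listed in random order.
Summing over the spins of the component gives one clause on its legs. Let
$\cX_0$ be the list of the clauses so obtained.

For any finite list $\cX$ of clauses, consider the system on $Y^c$ formed by
the terms of $H_N$ that avoid $Y$ and by the clauses of $\cX$, placed at
independent uniform sites of $Y^c$. Let $\Psi(\cX)$ be its expected log
partition function, with $Y$ and $\cX$ fixed. Given $Y$ and all the other
data of the components, the positions of the legs are independent and
uniform. Hence $\Phi_N=\E\Psi(\cX_0)$. Put
\[
 \tPsi(\cX)=\Psi(\cX)-\sum_{\chi\in\cX}L_G(\chi).
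\]
This quantity does not change if we add a constant to an entry, permute its
inputs, or append a zero clause. By \eqref{eq:additive}, it also does not
change if several entries that belong to $\cS$ are replaced by their direct
sum.

For clauses of equal arity, let $\dist(\chi,\chi')$ be the distance in the
supremum norm modulo constants and permutations of the inputs. For a signed
measure $\rho$ on clauses, let $\|\rho\|_*=\sup\int\phi\,d\rho$, where in
each arity $\phi$ is $1$-Lipschitz for $\dist$ and vanishes at zero. We
identify a list with its counting measure. Pad two lists with zero clauses
so that they have equally many entries of each arity. By Kantorovich
duality, $\|\cX-\cX'\|_*$ is then the least total distance of a matching
between them. Consequently,
\begin{equation}\label{eq:Lip}
 |\tPsi(\cX)-\tPsi(\cX')|\le2\|\cX-\cX'\|_* .
\end{equation}

The components are described by a random rooted tree $\gamma$. Its root is
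internal. Each internal site has an independent field and
$\Pois(\lambda_ad_a)$ new clauses of type $a$. Every other input of a new
clause is a new site, which is internal with probability $\kappa$ and a
terminal otherwise. This branching process is subcritical by the choice of
$\kappa$. The standard exploration of a sparse graph shows that the
component sizes have exponential tails, uniformly in $N$. It also shows that
the components of any fixed number of sites of $Y$ converge in total
variation to independent copies of $\gamma$. Let $|\gamma|$ be the number of
internal sites, and put
\[
 \Lambda=\kappa\,\E\bigl[|\gamma|^{-1}\delta_{\theta_\gamma}\bigr].
\]
The first two moments give $N^{-1}\cX_0(E)\to\Lambda(E)$ in $L^1$ for every
Borel set $E$. We take the support of $\Lambda$ with respect to $\dist$. It
contains $\theta_T$ whenever
\begin{equation}\label{eq:leaves}
 \text{$T$ has an internal site, and each terminal belongs to exactly one
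 clause.}
\end{equation}

For $\theta\in\cC_d$, let $\bg=(\gamma_1,\ldots,\gamma_d)$ consist of
independent copies of $\gamma$. Let $\theta\circ\bg$ be the clause obtained
by placing $\theta$ on their roots and summing over all internal spins,
including the roots. We claim that
\begin{equation}\label{eq:deepcavity}
 \E L_G(\theta\circ\bg)-\sum_{i\le d}\E L_G(\theta_{\gamma_i})=L_G(\theta).
\end{equation}
Condition $d$ given sites to lie in $Y$, which does not affect the law of
$H_N^*$, and explore their components. Suppose that these contain $s$ sites
in total. With probability tending to one, $H_N'$ and $H_N$ have the same
clauses at these sites. The terms of $H_N^*$ that avoid them are
unexplored, and form a copy of $H_{N,s}^*$. Its spin limit is $G$ by
Proposition~\ref{prop:stable}. Thus $\E\log\la e^\theta\ra$ at the $d$ given
sites, which tends to $L_G(\theta)$, also tends to
$\E L_G(\theta\circ\bg)-\E L_G(\bigoplus_i\theta_{\gamma_i})$. The logarithm
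is bounded by $\|\theta\|$, so large components can be neglected. Now
\eqref{eq:additive} gives \eqref{eq:deepcavity}.

Define the signed measure
\begin{equation}\label{eq:rho}
 \rho=\int\E\Bigl[\delta_{\theta\circ\bg}
 -\sum_i\delta_{\theta_{\gamma_i}}\Bigr]\,\nu(d\theta).
\end{equation}

\begin{lemma}[The list after the moves]\label{lem:list}
There is a random list $\cX_\epsilon$ such that
\begin{align}
 F_N^\epsilon-F_N&=\frac1N\E\bigl[\tPsi(\cX_\epsilon)-\tPsi(\cX_0)\bigr]
 +\epsilon\int L_G\,d\nu+O(\epsilon^2)+o(1),\label{eq:listF}\\
 \frac1N\E\|\cX_\epsilon-\cX_0-\epsilon N\rho\|_*&=O(\epsilon^2)+o(1).
 \label{eq:listnorm}
\end{align}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:confine} we may use the confined moves. Call a move
\emph{bad} if it touches a component that has a cycle or is touched by
another move, or if it is an insertion with two inputs in one component. A
component with $k$ sites and clauses is touched by moves at rate
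$O(\epsilon k)$. By the exponential tails, the bad moves have expected
total norm $O(\epsilon^2N)+o(N)$. The same bound holds if each bad move is
also charged the sizes of the components it touches and the norms of all
their terms. Remove the bad moves, sum over the spins in $Y$, and let
$\cX_\epsilon$ be the resulting list. Neither the confined moves nor their
classification depends on the positions of the legs. Hence
\[
 F_N^\epsilon=N^{-1}\E\Psi(\cX_\epsilon)+O(\epsilon^2)+o(1).
\]

A remaining insertion of $\theta$ joins $d$ components. It replaces entries
$\theta_{\gamma_1},\ldots,\theta_{\gamma_d}$ by $\theta\circ\bg$. A deletion
does the reverse, with $\theta$ equal to the deleted clause or to the star
of the deleted site. In the last case the site is left as a free spin, whose
contribution cancels the term $-\log2$. The factor $\kappa^{-|S(w)|}$
cancels the probability that $S(w)\subseteq Y$. By the Mecke formula and the
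exploration above, the three kinds of moves therefore produce $\theta$ with
asymptotic intensities
\[
 \epsilon N\nu_+,\qquad \epsilon Nt_a\lambda_a\Law(\theta_a),\qquad
 \epsilon Nt_0\Law(\theta_\star),
\]
restricted to arity at most $d_0$. In each case $\bg$ asymptotically
consists of independent copies of $\gamma$.

Classify the moves by their kind and by the unmarked shapes of $\theta$ and
$\bg$. The number in each class, divided by $N$, converges in $L^1$ by a
second moment computation. Given the classes, the marks attached to
different remaining moves are independent and integrable. Within a class,
their empirical law thus converges in the Kantorovich distance. The
exponential tails make the contribution of large shapes uniformly small.
This proves \eqref{eq:listnorm}. The same count and \eqref{eq:deepcavity}
give
\[
 \frac1N\E\Bigl[\sum_{\chi\in\cX_\epsilon}L_G(\chi)
 -\sum_{\chi\in\cX_0}L_G(\chi)\Bigr]
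 =\epsilon\int L_G\,d\nu+O(\epsilon^2)+o(1),
\]
which is what is needed for \eqref{eq:listF}.
\end{proof}

\subsection{Small steps}

A direct use of \eqref{eq:Lip} loses an amount proportional to the distance
by which the entries are moved. When we start from $\cX_0$, Jensen's
inequality reduces the loss to the square of this distance.

\begin{lemma}[Small steps]\label{lem:steps}
Fix $r>0$, finitely many clauses $\tau_l\in\supp\Lambda$, clauses $\tau_l'$
of the same arities, and numbers $c_l>0$. For all small $\epsilon$ there is
a random list $\cX'$, obtained by changing $\epsilon N\sum_lc_l+o(N)$
entries of $\cX_0$, such that
\begin{align}
 \frac1N\E\Bigl\|\cX'-\cX_0-\epsilon N\sum_lc_l
 (\delta_{\tau_l'}-\delta_{\tau_l})\Bigr\|_*
 &\le\epsilon r\sum_lc_l+o(1),\label{eq:stepnorm}\\
 \frac1N\E\bigl[\tPsi(\cX')-\tPsi(\cX_0)\bigr]
 &\ge-\frac\epsilon2\sum_lc_l\bigl(\dist(\tau_l,\tau_l')+r\bigr)^2-o(1).
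 \label{eq:stepF}
\end{align}
\end{lemma}
\begin{proof}
Let $E_l$ be the ball of radius $r$ about $\tau_l$, so that
$\Lambda(E_l)>0$. Independently for different entries, give an entry $\chi$
the label $l$ with probability
$\epsilon c_l\one\{\chi\in E_l\}/\Lambda(E_l)$. For small $\epsilon$ these
probabilities sum to at most one. Replace an entry labeled $l$ by
$\chi+V_\chi$, where $\chi+V_\chi$ equals $\tau_l'$ up to a constant and a
permutation, and $\|V_\chi\|\le\dist(\tau_l,\tau_l')+r$. Put $V_\chi=0$ for
unlabeled entries. The number of labels $l$, divided by $N$, tends to
$\epsilon c_l$ in $L^1$. This gives \eqref{eq:stepnorm}.

Let $V(\sigma)$ be the sum of the $V_\chi$, each evaluated at the legs of
its component. Then $\E\Psi(\cX')$ is the expected log partition function
of $H_N+V$. Let $\la\cdot\ra^*$ be the Gibbs average of $H_N^*$. By
\eqref{eq:close} and Jensen's inequality,
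\[
 \E\bigl[\Psi(\cX')-\Psi(\cX_0)\bigr]
 =\E\log\la e^V\ra^*+o(N)\ge\E\la V\ra^*+o(N).
\]
Write the sum over components as a sum over the sites of $Y$, each weighted
by the inverse size of its component. The exploration used for
\eqref{eq:deepcavity} gives
\[
 \frac1N\E\la V\ra^*\longrightarrow
 \int\E\frac{\la V_\chi e^\chi\ra}{\la e^\chi\ra}\,\Lambda(d\chi),
\]
where the brackets on the right refer to $G$ and the expectation includes
the label. The expected change in $N^{-1}\sum_\chi L_G(\chi)$ converges to
$\int\E[L_G(\chi+V_\chi)-L_G(\chi)]\,\Lambda(d\chi)$. Subtracting and
applying \eqref{eq:Taylor} proves \eqref{eq:stepF}.
\end{proof}

\subsection{Freezing the roots}

\begin{proof}[Proof of Proposition~\ref{prop:tangent}]
Fix $\eta>0$. The integrand in \eqref{eq:rho} has integrable seminorm and
takes values in a separable space. We can therefore find finitely many real
numbers $s_k$ and measures $\rho_k$ such that
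\begin{equation}\label{eq:finite}
 \Bigl\|\rho-\sum_ks_k\rho_k\Bigr\|_*\le\eta .
\end{equation}
Here each $\rho_k$ equals
$\delta_{\theta\circ\bg}-\sum_i\delta_{\theta_{\gamma_i}}$ for a fixed
$\theta\in\cS$ of arity $d\ge1$ and a fixed realization of $\bg$. Terms with
$d=0$ have seminorm zero and are omitted.

For this $\theta$ and $\bg$, add a field $b\ge0$ at each of the $d$ roots.
Denote the resulting versions of $\theta\circ\bg$ and $\theta_{\gamma_i}$ by
$\chi^k(b)$ and $\chi_i^k(b)$, and put
\[
 \rho_k(b)=\delta_{\chi^k(b)}-\sum_i\delta_{\chi_i^k(b)}.
\]
These clauses have three properties. First, they are $d_0$-Lipschitz in
$b$. Second, they belong to $\cS\cap\supp\Lambda$. Indeed, $\theta$ can be
approximated by a tree, and by Lemma~\ref{lem:fields} so can the added
fields. Gluing these trees to $\gamma_1,\ldots,\gamma_d$ gives trees that
satisfy \eqref{eq:leaves}. Third, the roots freeze at $+1$ as $b\to\infty$,
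so that
\[
 \chi^k(b)-\bigoplus_i\chi_i^k(b)\longrightarrow\theta(1,\ldots,1).
\]
Choose $b_0$ such that
\begin{equation}\label{eq:frozen}
 \sum_k|s_k|\dist\Bigl(\chi^k(b_0),\bigoplus_i\chi_i^k(b_0)\Bigr)\le\eta .
\end{equation}

In the rest of the proof, $C$ may depend on these choices, but not on $n$,
$\epsilon$ or $N$. Divide $[0,b_0]$ into $n$ equal intervals and telescope
along each of the paths $\chi^k(b)$ and $\chi_i^k(b)$. Orient each step so
that its coefficient is positive. We obtain
\[
 \sum_ks_k\bigl(\rho_k(0)-\rho_k(b_0)\bigr)
 =\sum_lc_l(\delta_{\tau_l'}-\delta_{\tau_l}),\qquad
 \sum_lc_l\le Cn,\qquad\dist(\tau_l,\tau_l')\le C/n,
\]
with every $\tau_l$ in $\supp\Lambda$. Apply Lemma~\ref{lem:steps} with
$r=n^{-2}$. The errors in both \eqref{eq:stepnorm} and \eqref{eq:stepF} are
at most $C\epsilon/n+o(1)$.

It remains to add $\epsilon N\sum_ks_k\rho_k(b_0)$ to $\cX'$. If $s_k>0$,
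take one entry within distance $r$ of each $\chi_i^k(b_0)$, and replace
these entries by the single entry $\chi^k(b_0)$. If $s_k<0$, take one entry
within distance $r$ of $\chi^k(b_0)$, and replace it by the entries
$\chi_i^k(b_0)$. Repeat this $\lfloor\epsilon N|s_k|\rfloor$ times. The
finitely many balls involved have positive $\Lambda$-measure. For small
$\epsilon$ there are thus enough entries with probability tending to one,
and otherwise we leave the list unchanged. Call the result $\cX''$. Direct
sums of entries in $\cS$ do not affect $\tPsi$, so \eqref{eq:Lip} and
\eqref{eq:frozen} give
\[
 |\tPsi(\cX'')-\tPsi(\cX')|\le\epsilon N(2\eta+Cr).
\]
By \eqref{eq:listnorm}, \eqref{eq:stepnorm} and \eqref{eq:finite},
\[
 \frac1N\E\|\cX''-\cX_\epsilon\|_*\le\epsilon(\eta+C/n)+O(\epsilon^2)+o(1).
\]
Combining these bounds with \eqref{eq:Lip} and \eqref{eq:stepF} yields
\[
 \frac1N\E\bigl[\tPsi(\cX_\epsilon)-\tPsi(\cX_0)\bigr]
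 \ge-\epsilon(4\eta+C/n)-O(\epsilon^2)-o(1).
\]
Insert this in \eqref{eq:listF} and divide by $\epsilon$. Then let
$N\to\infty$, $\epsilon\downarrow0$, $n\to\infty$ and $\eta\downarrow0$, in
this order.
\end{proof}

\section{The cavity increments}\label{sec:increments}

\begin{proposition}\label{prop:value}
Assume \textup{(T)} and $F_N\to F_\infty$. Then $\cP(G)=F_\infty$ for every
$G\in\cG$.
\end{proposition}
\begin{proof}
We use the moves to change the volume in both directions. First take
$\nu_+=\Law(\theta_\star)$, $t_a=d_a-1$ and $t_0=0$. By \eqref{eq:Plinear},
$\int L_G\,d\nu=\cP(G)$. In the model on $\lfloor(1+\epsilon)N\rfloor$
sites, the mean number of type-$a$ clauses on the first $N$ sites is
\[
 \lambda_aN\bigl(1-(d_a-1)\epsilon\bigr)+O(\epsilon^2N+1).
\]
The clauses with two or more inputs at new sites number
$O(\epsilon^2N)$ on average. The clauses joining a given new site to the
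old sites have mean number $\lambda_ad_a+O(\epsilon)$. Coupling the Poisson
counts gives
\[
 F_N^\epsilon=N^{-1}\Phi_{\lfloor(1+\epsilon)N\rfloor}+O(\epsilon^2)+o(1)
 =(1+\epsilon)F_\infty+O(\epsilon^2)+o(1).
\]
Proposition~\ref{prop:tangent} now gives $F_\infty\ge\cP(G)$.

Next take $\nu_+=\sum_a\lambda_a(d_a-1)\Law(\theta_a)$, $t_a=0$ and $t_0=1$,
so that $\int L_G\,d\nu=-\cP(G)$. Terms subtracted more than once, and
clauses inserted at deleted sites, have expected total norm
$O(\epsilon^2N)$. The set of deleted sites is independent of the graph. Up
to errors $O(\epsilon^2N)+o(N)$, there remain $(1-\epsilon)N$ sites, and the
Poisson number of type-$a$ clauses on them has mean
\[
 \lambda_aN(1-d_a\epsilon)+\epsilon N\lambda_a(d_a-1)=\lambda_a(1-\epsilon)N .
\]
Thus $F_N^\epsilon=(1-\epsilon)F_\infty+O(\epsilon^2)+o(1)$, and
Proposition~\ref{prop:tangent} gives $-F_\infty\ge-\cP(G)$.
\end{proof}

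Every subsequence of volumes has a further subsequence along which the spin
laws of $H_N$ converge. Along it, $D_N\to F_\infty$ by
Propositions~\ref{prop:stable} and~\ref{prop:value}. This completes the
proof of Theorem~\ref{thm:increments}.

\section{The interpolation bound}\label{sec:interpolation}

We now run the interpolation of Franz and Leone \cite{FL,PT} against a
stable spin law, as in \cite{Spins}. The additional clauses stay in place
throughout, so they need not satisfy (C).

\begin{lemma}[Upper tangents]\label{lem:upper}
Assume \textup{(C)}, and let $G'$ be stable. If $\Pois(\epsilon N)$ copies of
a fixed $\theta\in\cS$ are added to $H_N$ at uniform sites, the free energy
per spin is at most
\begin{equation}\label{eq:upper1}
 \cP(G')+\epsilon L_{G'}(\theta)+O(\epsilon^2)+o(1).
\end{equation}
If instead every $\lambda_a$ is replaced by $(1-\epsilon)\lambda_a$, it is at
most
\begin{equation}\label{eq:upper2}
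 \cP(G')-\epsilon\sum_a\lambda_a\E L_{G'}(\theta_a)+O(\epsilon^2).
\end{equation}
\end{lemma}
\begin{proof}
Place the $N$ spins next to an independent reservoir with spin law $G'$. At
time $t\in[0,1]$, the Hamiltonian contains the fields $h_i$, the copies of
$\theta$, and three Poisson families of clauses of each type $a$, with means
\[
 t\lambda_aN,\qquad(1-t)d_a\lambda_aN,\qquad t(d_a-1)\lambda_aN .
\]
In the first family all inputs are uniform sites of the system. In the
second, one uniformly chosen input is such a site and the others are fresh
reservoir sites. In the third, all inputs are fresh reservoir sites. Sum the
Boltzmann weight over the $N$ spins and average it over the reservoir with
$\la\cdot\ra$. Let $N\phi(t)$ be the expected logarithm of the result.

For $n$ replicas of the joint system, let $\mu$ be the empirical law of the
vectors $(\sigma_i^1,\ldots,\sigma_i^n)$, $i\le N$. Let $\mu'$ be the law of
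the corresponding vector at a fresh reservoir site, given the $n$ states.
Differentiate the Poisson means and expand
$\log(1-x)=-\sum_{n\ge1}x^n/n$. The constants $c_a$ cancel, and (C) gives
\[
 \phi'(t)=-\sum_a\lambda_a\sum_{n\ge1}\frac1n\,\E\bigl\la Q_{a,n}(\mu)
 -Q_{a,n}(\mu')-\nabla Q_{a,n}(\mu')\cdot(\mu-\mu')\bigr\ra_t\le0 .
\]
By \eqref{eq:additive}, $\phi(1)$ is the free energy in question plus
$\sum_a\lambda_a(d_a-1)\E L_{G'}(\theta_a)$.

At $t=0$, remove each copy of $\theta$ that repeats a site or shares a site
with another copy. This costs $O(\epsilon^2)+o(1)$. Let $d$ be the arity of
$\theta$. Summing over the $N$ spins now gives a direct sum of stars and of
copies of $\theta^{\{1,\ldots,d\}}$, all of which lie in $\cS$. By
\eqref{eq:additive} and \eqref{eq:attach},
\[
 \phi(0)=\E L_{G'}(\theta_\star)+\epsilon L_{G'}(\theta)+O(\epsilon^2)+o(1).
\]
Together with \eqref{eq:Plinear}, this proves \eqref{eq:upper1}.

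Without the copies of $\theta$, the argument has no error terms and uses
only \eqref{eq:additive}. The set $\cS$ does not depend on the intensities.
Hence, for any intensities, the free energy is bounded by the right side of
\eqref{eq:Plinear}, computed with those intensities and the same $G'$. This
bound is smooth in the intensities. At their original values,
\eqref{eq:attach} shows that its derivative in $\lambda_a$ is
\[
 d_a\bigl(\E L_{G'}(\theta_a^{\{1\}})-\E L_{G'}(\theta_\star)\bigr)
 -(d_a-1)\E L_{G'}(\theta_a)=\E L_{G'}(\theta_a).
\]
This gives \eqref{eq:upper2}.
\end{proof}

At $\epsilon=0$ the lemma says that $\limsup_NF_N\le\cP(G')$ for every
stable $G'$. By Proposition~\ref{prop:stable}, some stable $G'$ has
$\cP(G')=\liminf_ND_N\le\liminf_NF_N$. We recover the known convergence of
the free energy under (C) (compare \cite{FL,Spins,BGT}), in the form
\begin{equation}\label{eq:min}
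 F_\infty=\lim_{N\to\infty}F_N=\min\{\cP(G'):G'\text{ is stable}\}.
\end{equation}

\begin{proposition}[Agreement on trees]\label{prop:agree}
Assume \textup{(T)} and \textup{(C)}. If $G\in\cG$, and $G'$ is stable with
$\cP(G')=F_\infty$, then $L_G=L_{G'}$ on $\cS$.
\end{proposition}
\begin{proof}
The function $\Delta=L_{G'}-L_G$ is continuous and is not affected by adding
constants. Compare \eqref{eq:upper1} with Proposition~\ref{prop:tangent} for
$\nu=\delta_\theta$. This gives $\Delta\ge0$ on $\cS$.

Now take $t_a=1$ for all $a$, and no other moves. Up to $O(\epsilon^2)$, the
resulting free energy is that of the model with intensities
$(1-\epsilon)\lambda_a$. Comparison with \eqref{eq:upper2} gives
$\sum_a\lambda_a\E\Delta(\theta_a)\le0$, so $\E\Delta(\theta_a)=0$ for all
$a$. By Proposition~\ref{prop:value}, $\cP(G)=\cP(G')$. It then follows from
\eqref{eq:Plinear} that $\E\Delta(\theta_\star)=0$, and \eqref{eq:attach}
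becomes
\begin{equation}\label{eq:harmonic}
 \Delta(\theta)=\E\Delta(\theta^I).
\end{equation}

Since $\Delta$ is continuous and nonnegative on $\cS$, it vanishes on the
support of $\Law(\theta_\star)$. For the same reason, if $\Delta$ vanishes at
$\theta\in\cS$, then by \eqref{eq:harmonic} it vanishes on the support of
$\Law(\theta^{\{i\}})$. Every tree that satisfies \eqref{eq:leaves} can be
grown from a star by attaching cavity fields to terminals, one at a time.
Thus $\Delta$ vanishes on all these trees. Finally, let $\theta\in\cS$ have
arity $d\ge1$. Almost surely, $\theta^{\{1,\ldots,d\}}$ is a limit of such
trees up to constants. Hence \eqref{eq:harmonic} gives $\Delta(\theta)=0$.
\end{proof}

\section{Recovering the spin law from trees}\label{sec:recovery}

The clauses in $\cS$ need not span all the ways of testing several replicas
at once, because a tree has no cycles. The next result shows that they
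suffice when one of the two laws has the Ghirlanda--Guerra structure.

\begin{proposition}[Trees determine the law]\label{prop:recover}
Assume \textup{(T)}. Let $G^*$ satisfy \eqref{eq:GG}, and let $G$ be any spin
law with $L_G=L_{G^*}$ on $\cS$. Then $G=G^*$.
\end{proposition}

\subsection{Analytic continuation}

Consider an ordinary finite tree with a spin at each vertex, couplings $J_e$
on its edges, fields $b_v$ on its vertices, and a chosen set of terminals.
Summing over the other spins gives a clause $\theta(J,b)$. By
Lemma~\ref{lem:fields}, it lies in $\cS$ when all $J_e\in(0,J_0)$. Both $L_G$
and $L_{G^*}$ are real analytic on $\cC_d$, since they extend holomorphically
to the region $\|\operatorname{Im}\theta\|<\pi/2$. They therefore agree at
$\theta(J,b)$ for all real $J$ and $b$. In other words, they agree for
arbitrary positive weights on the edges and vertices. By continuity, they
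also agree for nonnegative weights, provided that the summed weight is
positive for all values of the terminals.

Let $\cU$ be the smallest class of functions that contains all positive
functions of one spin and is closed under two operations. The first is the
product $u\otimes u'$ on disjoint inputs. The second is $u\mapsto1+zu$ for
$z>0$. The perturbation in \cite{rRSB} uses factors of this form with one
layer of products; here we iterate the construction.

For each $u\in\cU$ there is a rooted tree with nonnegative weights whose
summed weight is $1$ when the root spin is $-1$, and $u$ when it is $+1$.
For a function of one spin, use a single edge from the root to the terminal.
For a product, identify the two roots. For $1+zu$, join a new root to the
old one by an edge with weights
\[
 k(-,-)=1,\qquad k(-,+)=0,\qquad k(+,-)=1,\qquad k(+,+)=z,
\]
where the first argument is the new root. Summing over the root with weights
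$1$ and $z$ shows that $\E\log(1+z\la u\ra)$ is the same for $G$ and $G^*$.
Expanding in $z$, we find that
\begin{equation}\label{eq:umoments}
 \E\la u\ra^n\ \text{ is the same for $G$ and $G^*$, for all $u\in\cU$ and
 $n\ge1$.}
\end{equation}

\subsection{Symmetric functions of the states}

Extend $u\in\cU$ to magnetizations so that it is affine in each input. If it
has $d$ inputs, put
\[
 K_u(m^1,\ldots,m^n)=\int_{[0,1]^d}\prod_{\ell\le n}
 u\bigl(m^\ell(v_1),\ldots,m^\ell(v_d)\bigr)\,dv .
\]
Then $\E\la u\ra^n=\E\la K_u\ra$ and $K_{u\otimes u'}=K_uK_{u'}$. Let $\cF_n$
be the $\sigma$-algebra on $\cH^n$ generated by the functions $K_u$. By
\eqref{eq:umoments} and the functional monotone class theorem, the measures
$\E G^{\otimes n}$ and $\E(G^*)^{\otimes n}$ agree on $\cF_n$.

Write $m^C=(m^\ell)_{\ell\in C}$. With $C$ ranging over the subsets of
$\{1,\ldots,n\}$, we have
\[
 K_{1+t\sigma}=\sum_Ct^{|C|}R_C\quad(|t|<1),\qquad
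 K_{1+zu}=\sum_Cz^{|C|}K_u(m^C)\quad(z>0).
\]
The first formula shows that $R_{\{1,\ldots,n\}}$ is $\cF_n$-measurable. The
second shows that $\sum_{|C|=k}K_u(m^C)$ is $\cF_n$-measurable. Another use
of the monotone class theorem gives the rule
\begin{equation}\label{eq:rule}
 \text{if $\phi$ is bounded and $\cF_k$-measurable, then
 $\sum_{|C|=k}\phi(m^C)$ is $\cF_n$-measurable.}
\end{equation}
All these functions are symmetric in the replicas. To tell states apart, we
will label their clusters by the numbers of replicas that fall into them.

\subsection{Clusters labeled by their sizes}

\begin{proof}[Proof of Proposition~\ref{prop:recover}]
The overlap $R_{1,2}$ has the same law under $G$ and $G^*$. Let $q_*$ be the
largest point of its support. For either measure, $m\cdot m'\le q_*$ for
almost all pairs of states. By continuity, $\|m\|_2^2\le q_*$ on its
support.

Fix $q<q_*$, and call two distinct replicas related if their overlap is at
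least $q$. Under $G^*$, we use two consequences of \eqref{eq:GG}. By
ultrametricity \cite{Ultra}, the relation partitions the replicas into
classes. The ranked frequencies $V_1,V_2,\ldots$ of the classes have the
Poisson--Dirichlet law with parameter $\mathbb P(R_{1,2}<q)<1$, and there is
a single class if this parameter is zero; see \cite[Chapter 2]{SKbook} or
\cite[Section 2.2]{Ansatz}. In particular, the positive frequencies are
distinct and sum to one.

Transitivity means that no triple contains exactly two related pairs. By
\eqref{eq:rule} this is an event in $\cF_3$, so it also holds almost surely
under $G$. Applying \eqref{eq:rule} twice shows that the number of pairwise
related subsets of any given size is $\cF_n$-measurable. These numbers
determine the class sizes $n_1\ge n_2\ge\cdots$ among the first $n$
replicas. Thus $(V_\alpha)$ has the same law under both measures.

For either measure, transitivity shows that the sets
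$\{m':m\cdot m'\ge q\}$ attached to two sampled states coincide or are
disjoint, up to null sets. The measure is therefore carried by clusters of
masses $V_1>V_2>\cdots$. Let $b_\alpha$ be the barycenter of cluster
$\alpha$.

Fix $k,r\ge1$, with $k=1$ if there is a single cluster. Almost surely, for
large $n$, the $k$ largest classes come from the first $k$ clusters, and
\begin{equation}\label{eq:gaps}
 n_\alpha-n_{\alpha+1}>r\qquad(\alpha\le k).
\end{equation}
For $\bj=(j_1,\ldots,j_k)$ with $|\bj|=\sum_\alpha j_\alpha=r$, let
$\overline R_{\bj}$ be the average of $R_C$ over the sets $C$ that contain
$j_\alpha$ replicas from class $\alpha$. Put $\overline R_{\bj}=0$ when
\eqref{eq:gaps} fails. We claim that $\overline R_{\bj}$ agrees with an
$\cF_n$-measurable function whenever the relation is transitive.

Fix class sizes that satisfy \eqref{eq:gaps}, and choose integers $p_\alpha$
with $n_{\alpha+1}<p_\alpha\le n_\alpha$. Suppose that a set $E$ of replicas
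has class sizes $(p_1,\ldots,p_k)$. Its class of size $p_1$ must lie in
class $1$, since $p_1>n_2$. Its class of size $p_2$ must then lie in class
$2$, and so on. Summing over all such $E$ gives
\begin{equation}\label{eq:count}
 \sum_E\ \sum_{C\subseteq E,\ |C|=r}R_C
 =\prod_{\alpha\le k}\binom{n_\alpha}{p_\alpha}
 \sum_{|\bj|=r}\overline R_{\bj}\prod_{\alpha\le k}\binom{p_\alpha}{j_\alpha}.
\end{equation}
The left side is $\cF_n$-measurable by \eqref{eq:rule}. The polynomials
$\prod_\alpha\binom{p_\alpha}{j_\alpha}$ are linearly independent and have
degree at most $r$ in each variable. By \eqref{eq:gaps}, each $p_\alpha$ can
take at least $r+1$ values. Hence the equations \eqref{eq:count} determine
every $\overline R_{\bj}$, which proves the claim.

By the law of large numbers for $U$-statistics,
$\overline R_{\bj}\to\int\prod_{\alpha\le k}b_\alpha(v)^{j_\alpha}\,dv$ as
$n\to\infty$. The masses $V_\alpha$ and all these integrals thus have the
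same joint law under $G$ and $G^*$. This law determines all spin moments of
the random measure $\sum_\alpha V_\alpha\delta_{b_\alpha}$.

Finally, $\|b_\alpha\|_2^2\ge q$, so the average of $\|m-b_\alpha\|_2^2$ over
cluster $\alpha$ is at most $q_*-q$. Replacing the states by their
barycenters therefore changes the expectation of a product of $r$ distinct
entries of the spin array by at most $r\sqrt{q_*-q}$. Letting $q\uparrow q_*$
gives $G=G^*$.
\end{proof}

\section{Identification of the limit}\label{sec:limit}

It remains to find one law in $\cG$ with the required structure. A
perturbation that enforces \eqref{eq:FdS} is constructed in
\cite[Appendix A]{Ansatz}, following \cite{FdS}. We give the standard
argument in order to check that it can be taken of the form
\eqref{eq:perturbation}.

\begin{lemma}\label{lem:reference}
Some $G^*\in\cG$ satisfies \eqref{eq:FdS}.
\end{lemma}
\begin{proof}
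Let $(\vartheta_k,\varphi_k)$ be a dense sequence among the pairs of clauses
of equal arity with $\|\varphi_k\|\le1$. Fix $k_0$, and put
\[
 c=N^{3/4},\qquad\eta=N^{-1/16},\qquad y=N^{-1/8}.
\]
For each $k\le k_0$, add $\Pois(c)$ copies of $\vartheta_k+x_k\varphi_k$ to
$H_N$. Let $p(x)$ be the log partition function, and let $\bar p=\E p$. The
Poisson and Efron--Stein variance bounds give
$\E|p(x)-\bar p(x)|\le C\sqrt N$ for bounded $x$, as in
\cite[Lemma 2.1]{Note}.

The function $\bar p$ is convex, and its partial derivatives are bounded by
$c$. The second difference
\[
 \Delta_k(x)=\bar p(x+ye_k)+\bar p(x-ye_k)-2\bar p(x)
\]
is therefore nonnegative and has average at most $2cy^2/\eta$ over
$[0,\eta]^{k_0}$. Choose $x$ in this cube with
$\sum_k\Delta_k(x)\le2k_0cy^2/\eta=o(cy)$.

Let $cU_k(\sigma)$ be the sum of $\varphi_k$ over the positions of the $k$th
family of clauses, and put $\bar U_k=\E\la U_k\ra=\partial_k\bar p(x)/c$. By
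Jensen's inequality and $e^{|t|}\le e^t+e^{-t}$,
\[
 cy\la|U_k-\bar U_k|\ra\le\log2+\sum_\pm
 \bigl|p(x\pm ye_k)-p(x)\mp cy\bar U_k\bigr| .
\]
The expectation of the right side is at most
$\log2+\Delta_k(x)+4C\sqrt N=o(cy)$. Thus $\E\la|U_k-\bar U_k|\ra\to0$, and
\[
 \E\la fU_k(\sigma^1)\ra-\E\la f\ra\,\E\la U_k\ra\longrightarrow0
\]
uniformly over $|f|\le1$. By the Mecke formula, the two terms are the
finite-volume versions of the two sides of \eqref{eq:FdS}, with
$\theta=\vartheta_k+x_k\varphi_k$ and $\varphi=\varphi_k$.

Let $k_0\to\infty$ with $N$, slowly enough that these errors still vanish
and the added clauses form a small perturbation. Since $x_k\to0$, every
subsequential limit satisfies \eqref{eq:FdS} for all the pairs
$(\vartheta_k,\varphi_k)$. Continuity and linearity in $\varphi$ extend it to
all pairs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $G^*$ from Lemma~\ref{lem:reference}. It satisfies \eqref{eq:GG}, it
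belongs to $\cM$ by \eqref{eq:ansatz}, and it is stable by
Proposition~\ref{prop:stable}. Let $G'$ be any stable law with
$\cP(G')=F_\infty$. Proposition~\ref{prop:agree} gives $L_{G'}=L_{G^*}$ on
$\cS$, and Proposition~\ref{prop:recover} gives $G'=G^*$.

By Propositions~\ref{prop:stable} and~\ref{prop:value}, this applies to every
$G'\in\cG$. Hence $\cG=\{G^*\}$. By compactness, the spin laws of every small
perturbation converge to $G^*$, and this includes those of $H_N$. We have
proved (i) and (iii).

The limits of $F_N$ and $D_N$ in (ii) follow from \eqref{eq:min} and
Theorem~\ref{thm:increments}. Identity \eqref{eq:FdS} with $\varphi=1$ says
that tilting by a clause preserves the law of the spins at the other sites.
This implies \eqref{eq:additive}. Every law in $\cM$ that satisfies
\eqref{eq:SC} is therefore stable. By \eqref{eq:min} its functional is at
least $F_\infty$, and by the first paragraph equality holds only for $G^*$.
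\end{proof}

\section{Random $K$-sat and other examples}\label{sec:examples}

Random $K$-sat has one clause type, with intensity $\lambda>0$, and no
external field. For $K\ge2$ and $0<\beta<\infty$, its clause is
\[
 \theta(\sigma_1,\ldots,\sigma_K)=-\beta\prod_{j\le K}\frac{1+J_j\sigma_j}2,
\]
where the $J_j$ are independent symmetric signs. It is not a sum of one-spin
functions. Consider the tree with one clause and $K-1$ internal sites. Its
summed weight is $2^{K-1}$ when the terminal equals $-J_1$, and
$2^{K-1}-1+e^{-\beta}$ otherwise. Both signs of $J_1$ occur, so (T) holds.

For (C), take $\psi=(1-e^{-\beta})\prod_j(1+J_j\sigma_j)/2$. Then
\[
 Q_n(\mu)=(1-e^{-\beta})^n
 \left(\frac{\mu(1,\ldots,1)+\mu(-1,\ldots,-1)}2\right)^K,
\]
which is convex.

\begin{corollary}[Random $K$-sat]\label{cor:ksat}
Let $K\ge2$. For all $\lambda,\beta\in(0,\infty)$, the spin laws of random
$K$-sat converge to a law $G_{\lambda,\beta}$ with all the properties in
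Theorem~\ref{thm:main}. The overlap array converges in distribution, and its
limit is ultrametric. The law $G_{\lambda,\beta}$ is continuous in
$(\lambda,\beta)$, and $F_\infty$ is continuously differentiable on
$(0,\infty)^2$, with
\begin{equation}\label{eq:derivatives}
 \partial_\lambda F_\infty=\E\log\la e^\theta\ra,\qquad
 \partial_\beta F_\infty=\frac\lambda\beta\,
 \E\frac{\la\theta e^\theta\ra}{\la e^\theta\ra}.
\end{equation}
Here the brackets refer to $G_{\lambda,\beta}$.
\end{corollary}
\begin{proof}
The overlaps converge jointly with the spins \cite[Section 5.1]{Note}, and
\eqref{eq:GG} implies ultrametricity \cite{Ultra}.

Let $(\lambda_j,\beta_j)\to(\lambda,\beta)$, and fix a metric for the
convergence of spin laws. Choose increasing volumes $N_j$ such that the spin
law with parameters $(N_j,\lambda_j,\beta_j)$ is within $1/j$ of
$G_{\lambda_j,\beta_j}$. These systems form a subsequence of a small
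perturbation of the model with parameters $(\lambda,\beta)$. By
Theorem~\ref{thm:main}(iii), $G_{\lambda_j,\beta_j}\to G_{\lambda,\beta}$.

At finite $N$, the formulas \eqref{eq:derivatives} hold for $F_N$ with the
finite-volume Gibbs average, by Poisson differentiation and the Mecke
formula. Their right sides are locally bounded, uniformly in $N$, and
converge to continuous functions of $(\lambda,\beta)$. Integration and
dominated convergence finish the proof.
\end{proof}

Theorem~\ref{thm:main} also covers the diluted $K$-spin model with even $K$
in an external field. Here $\theta=\beta J\sigma_1\cdots\sigma_K$, the
coupling $J$ is symmetric, and both $J$ and $h$ are square integrable and
not almost surely zero. One clause whose $K-1$ internal sites have field
$h_0\ne0$ exerts the field
$\operatorname{artanh}(\tanh(\beta J)\tanh^{K-1}h_0)$ on its terminal. This
takes both signs, so (T) holds for every $K\ge2$. With
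$\psi=-\tanh(\beta J)\sigma_1\cdots\sigma_K$, we have
$|\log(1-\|\psi\|)|\le2\beta|J|$ and
\[
 Q_n(\mu)=\E(-\tanh\beta J)^n\left(\int x^1\cdots x^n\,d\mu(x)\right)^K .
\]
Thus (C) holds for even $K$. For odd $K$ only Theorem~\ref{thm:increments} is
claimed.

The same formula verifies (C) for the antiferromagnet, where $K=2$ and
$J=-1$. Suppose that its field is a nonzero constant. A leaf then pushes its
neighbor against the field, while a site with many leaves pushes its
remaining neighbor along the field. Hence (T) holds, and
Theorem~\ref{thm:main} applies to this model as well.

\end{document}
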